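# What a Small Energy Discrepancy Says About the Likelihood: An Exact Formula on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy discrepancy trains a discrete energy-based model by perturbing the data with a heat flow instead of sampling from the model. Known dimension-free multiplicative bounds on the likelihood in terms of such losses rest on rapid mixing of the model. We determine what the population loss guarantees without mixing. For finite alphabets, arbitrary data distributions, and energies with bounded interactions on a class of bounded-degree graphs, we ask how large the Kullback–Leibler divergence per site can remain as the excess loss per site tends to zero. The supremum over interaction strengths is exactly $\mathfrak m\kappa$. Here $\mathfrak m$ is the fraction of sites that cannot be cut into small pieces by deleting few edges, and $\kappa$ is the Kullback–Leibler diameter of the single-site heat kernel. Thus on hyperfinite classes, which include image grids, every positive heat time controls the likelihood at every temperature. On every other class, each finite heat time fails for sufficiently strong interactions. For binary data on grids of dimension $D\ge2$, with strong interactions and heat time $t$ bounded away from zero, we also find the sharp rate: an excess loss of $\varepsilon$ per site allows a divergence per site of order $\varepsilon+\min\{e^{-2t},(\log 1/\varepsilon)^{-1/(D-1)}\}$.

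## 1 Introduction

An energy-based model specifies a distribution $\mu\propto e^{-U}$ through an unnormalised energy $U$. Such models are commonly evaluated by their likelihood, but its normalising constant is intractable, so they are often trained with a surrogate loss. This is justified if a model that is nearly optimal for the surrogate is also nearly optimal for the likelihood.

Schröder, Ou, Li and Duncan (2024) proposed a family of surrogates for discrete data. They run a heat equation for time $t$ on each entry of a data point and train the energy to distinguish the point from its perturbations. Their Theorem 1 shows that this *energy discrepancy* approaches the likelihood loss as $t\to\infty$. The error bound carries the square root of the number of states, which is $2^{392}$ for a binary image with 784 pixels. Their image experiments, however, flip each pixel with probability $0.001$. What the loss controls at a fixed heat time in high dimension is left open.

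For multimodal models one cannot expect a dimension-free multiplicative bound, because local losses barely see the relative weights of separated modes (Wenliang and Kanagawa, 2020; Koehler et al., 2023). But a fixed error in one mode weight costs only $O(1)$ nats, which is negligible for an image. The more serious question is whether the loss can overlook an error proportional to the number of sites. We call the largest such error per site the *blind spot* of the loss.

We answer this question for finite alphabets and energies with bounded interactions on bounded-degree graphs, with no assumption on the data. Our contributions are as follows. 1) We compute the blind spot exactly. It is the product of an invariant of the interaction graphs and an invariant of the heat kernel, and at a positive finite heat time it vanishes precisely when the graphs are hyperfinite. 2) We bound the likelihood by the loss on every finite graph. For binary data with strong interactions and $t$ bounded away from zero, we obtain the sharp joint dependence on loss and heat time on grids and on expanders. 3) We show that the blind spot of single-site losses is zero on hyperfinite classes and infinite on all others. These losses include pseudo-likelihood and a contrastive loss with finitely many negative samples.

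## 2 Preliminaries

Let $\mathcal S$ be an alphabet of $S\ge2$ symbols and $G=(V,E)$ a finite graph with $d=|V|$ sites. An energy $U:\mathcal S^V\to\mathbb R$ defines the model $\mu\propto e^{-U}$. The data distribution $p$ on $\mathcal S^V$ is arbitrary. Logarithms are natural.

A perturbation is a Markov kernel $q(y|a)$ from $\mathcal S$ to a finite set, applied independently at every site. We write $Q$ for the product kernel and let $X\sim p$ and $Y\sim Q(\cdot|X)$. The main examples are the heat kernels $q_t=e^{tR}$ for the uniform, cyclical, ordinal and masking rate matrices of Schröder et al. (2024). The energy discrepancy is

$$\mathrm{ED}(p,U)=\mathbb E\Big[U(X)+\log\sum_x Q(Y|x)e^{-U(x)}\Big].$$

Up to a term independent of $U$, this is $\mathbb E[-\log\mu(X|Y)]$. Its excess over its infimum over all energies is therefore

$$\mathcal D(p\|\mu)=\mathbb E\,\mathrm{KL}\big(p(\cdot|Y)\,\|\,\mu(\cdot|Y)\big)=\mathrm{KL}(p\|\mu)-\mathrm{KL}(Qp\|Q\mu).\tag{1}$$

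Likewise, $\mathrm{KL}(p\|\mu)$ is the excess negative log-likelihood. We use two constants of the kernel:

$$\kappa=\max_{a,b}\mathrm{KL}\big(q(\cdot|a)\|q(\cdot|b)\big),\qquad \gamma=1-\max_{a,b}\big\|q(\cdot|a)-q(\cdot|b)\big\|_{\rm TV}.$$

All four heat kernels have $\gamma>0$ and $\kappa>0$ for $0<t<\infty$. Joint convexity of KL gives $\mathrm{KL}(Qp\|Q\mu)\le\kappa d$, so every energy satisfies

$$\mathcal D(p\|\mu)\le \mathrm{KL}(p\|\mu)\le\mathcal D(p\|\mu)+\kappa d.\tag{2}$$

We call $\mu$ *$\beta$-local on $G$* if $U=\sum_C\phi_C(x_C)$, where $C$ ranges over cliques of $G$, and

$$\sum_{C\ni v,\ |C|\ge2}\operatorname{osc}\phi_C\le\beta\qquad\text{for every }v\in V.$$

Here $\operatorname{osc}\phi=\max\phi-\min\phi$. Single-site terms are unrestricted, and $\beta$ plays the role of an inverse temperature. A convolutional network with sum pooling has this form, with $G$ joining pixels that share a receptive field.

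Throughout, $\mathcal G$ is a class of finite graphs of maximum degree at most $\Delta$.

**Definition 1 (Blind spot).** Set

$$\Psi(\beta,\varepsilon)=\sup\Big\{\tfrac1d\mathrm{KL}(p\|\mu):\ G\in\mathcal G,\ \mu\text{ is }\beta\text{-local on }G,\ \mathcal D(p\|\mu)\le\varepsilon d\Big\}.$$

The *blind spot* of the loss on $\mathcal G$ is $\mathfrak B=\sup_{\beta<\infty}\lim_{\varepsilon\downarrow0}\Psi(\beta,\varepsilon)$.

The function $\Psi$ also bounds the error of training. Suppose a family of $\beta$-local models has a member with divergence at most $\varepsilon d$. By (2), every minimiser of energy discrepancy over that family has divergence at most $\Psi(\beta,\varepsilon)d$.

**Definition 2 (Core mass).** Let $m_{\delta,K}(G)$ be the smallest fraction of vertices that lie in components of more than $K$ vertices after deleting at most $\delta d$ edges. The *core mass* of $\mathcal G$ is

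$$\mathfrak m=\lim_{\delta\downarrow0}\ \lim_{K\to\infty}\ \sup_{G\in\mathcal G}m_{\delta,K}(G).$$

Both limits exist by monotonicity. Since degrees are bounded, $\mathfrak m=0$ exactly when $\mathcal G$ is *hyperfinite* (Elek, 2007). This means that for each $\delta>0$ there is a $K$ such that every $G\in\mathcal G$ falls into components of size at most $K$ after deleting at most $\delta d$ edges. Grids of any fixed dimension and bounded-degree planar graphs are hyperfinite.

An *expander family* contains arbitrarily large graphs, and in each of them every set $T$ with $|T|\le d/2$ has at least $c|T|$ boundary edges, for a fixed $c>0$. Such a family has $\mathfrak m=1$. Disjoint unions of grids and expanders give the intermediate values.

## 3 The Blind Spot of Energy Discrepancy

Our main result separates the geometry of the interactions from the geometry of the alphabet.

**Theorem 1 (Exact blind spot).** *For every bounded-degree class $\mathcal G$ and every kernel $q$ with $\gamma>0$,*

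$$\mathfrak B=\mathfrak m\,\kappa,$$

*with the convention $0\cdot\infty=0$.*

On a hyperfinite class, a small excess loss per site thus forces a small divergence per site. This holds for every $t>0$ and every fixed $\beta$, uniformly in the size of the graph and in the data. On any other class it fails at every finite $t$, once $\beta$ is large enough.

When $\mathfrak m=1$, the general bound (2) is attained, so sparse energies on expanders are as badly controlled as arbitrary energies. At flip probability $0.001$, this blind spot is about $6.9$ nats per binary site, whereas on a grid it is zero. Masking has $\kappa=\infty$, so its blind spot is either zero or infinite.

The lower bound uses a model with two phases, dominated by symbols $a$ and $b$. The energy favours the $b$-phase by $h$ nats per site, while the data come from the $a$-phase. The perturbed data carry about $\kappa$ nats per site of evidence for $a$. If $h<\kappa$, the model's posterior therefore rejects large regions of the $b$-phase.

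Small regions are rejected as well, provided their boundary is proportional to their volume. This is the case on a fraction $\mathfrak m$ of the graph, and there the loss never detects the error. It even prefers this model to one with a far better likelihood. The proof is given in Appendix A.2.

### 3.1 Geometry of the Alphabet

By Theorem 1, comparing the blind spots of two heat flows amounts to comparing their values of $\kappa$.

**Proposition 1.** *Let $R$ be a symmetric irreducible rate matrix with spectral gap $|\lambda_2|$, and let $\operatorname{diam}$ be the diameter of its graph. Then $\kappa(q_t)=\Theta(e^{-2|\lambda_2|t})$ as $t\to\infty$, and $\kappa(q_t)\sim\operatorname{diam}\cdot\log(1/t)$ as $t\to0$. Moreover, with $\rho=(\operatorname{tr}q_t-1)/(S-1)$,*

$$\kappa(q_t)\ge\rho\log\Big(1+\frac{S\rho}{1-\rho}\Big),$$

*with equality for the uniform rate matrix.*

Among symmetric heat kernels that change the same fraction of uniformly distributed entries, the unstructured one thus has the smallest blind spot. At small $t$, the ordinal kernel is worse by a factor of $S-1$ whenever $\mathfrak m>0$. Schröder et al. (2024) observed a slight empirical advantage for the unstructured kernel, although a worst-case result need not be its explanation. For the proof, see Appendix A.4.

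## 4 Bounding the Likelihood on a Finite Graph

The upper bound in Theorem 1 comes from an explicit inequality. Write $e(B',B'')$ for the number of edges between two sets. Define the *cut cost* of a vertex set by $W(\{v\})=0$ and

$$W(B)=\min_{B=B'\sqcup B''}\Big[e(B',B'')+\max\{W(B'),W(B'')\}\Big],$$

where both parts are nonempty. In particular, $W(B)\le\Delta|B|/2$.

**Theorem 2 (Likelihood bound).** *Partition $V$ into a set $H$, possibly empty, and blocks of cut cost at most $W$. Let $F$ be the set of edges joining different parts. Suppose that the blocks can be coloured with $\chi$ colours so that adjacent blocks have different colours. If $\gamma>0$, then for every $\beta$-local $\mu$ and every $p$,*

$$\mathrm{KL}(p\|\mu)\le\kappa|H|+3\beta|F|+\Big(1+\frac{\chi e^{\beta W}}{\gamma}\Big)\mathcal D(p\|\mu).$$

The multiplier depends on the blocks and not on the size of the graph. The alphabet enters only through $\kappa$ and $\gamma$. The proof is given in Appendix A.1.

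### 4.1 Sharp Rates on Grids and Expanders

On a grid, cubes of side $\ell$ leave $O(d/\ell)$ cut edges and have cut cost $O(\ell^{D-1})$. Balancing the two gives the correct rate.

**Theorem 3 (Sharp rates).** *Let $S=2$, and let $q_t$ flip each bit with probability $(1-e^{-t})/2$. Fix $t_0>0$, and let $t\ge t_0$ and $0<\varepsilon\le1/2$. For each class below there is a $\beta_0$, independent of $t$ and $\varepsilon$, such that the following holds for $\beta\ge\beta_0$.*

*(i) Let $\mathcal G$ consist of all boxes in $\mathbb Z^D$, $D\ge2$, with sites adjacent when their $\ell^\infty$-distance is at most a fixed $r\ge1$. Then*

$$\Psi(\beta,\varepsilon)\asymp\varepsilon+\min\Big\{e^{-2t},\ (\log1/\varepsilon)^{-1/(D-1)}\Big\}.$$

*(ii) If $\mathcal G$ is a bounded-degree expander family, then $\Psi(\beta,\varepsilon)\asymp\varepsilon+e^{-2t}$.*

*The implied constants depend only on $\mathcal G$, $\beta$ and $t_0$.*

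For images, there are therefore two ways to guarantee a divergence of order $\delta$ per pixel. One is a heat time of about $\frac12\log(1/\delta)$ with an excess loss of order $\delta$. The other is any fixed heat time with an excess loss of $e^{-\Theta(1/\delta)}$. No intermediate choice does essentially better, and on expanders only the first way is available. The theorem is proven in Appendix A.3.

### 4.2 Single-Site Perturbations and Finitely Many Negative Samples

Schröder et al. (2024) also localise the perturbation to one randomly chosen site. If the site is reported along with its perturbed value, the excess loss is $\mathcal D^{\rm loc}/d$, where

$$\mathcal D^{\rm loc}(p\|\mu)=\sum_{v\in V}\mathbb E\,\mathcal D\big(p(\cdot|X_{-v})\,\|\,\mu(\cdot|X_{-v})\big).$$

When $q(\cdot|a)$ does not depend on $a$, this is the excess negative log pseudo-likelihood.

**Proposition 2.** *Let $\gamma>0$.*

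*(i) Theorem 2 with $H=\emptyset$ holds with $\mathcal D^{\rm loc}$ in place of $\mathcal D$.*

*(ii) The blind spot defined by $\mathcal D^{\rm loc}$ is $0$ if $\mathcal G$ is hyperfinite and $\infty$ otherwise.*

*(iii) Let $q$ be symmetric and strictly positive, and let $M\ge1$. Choose $v$ uniformly, draw $y\sim q(\cdot|x_v)$, and form $x^1,\dots,x^M$ from $x$ by independently redrawing entry $v$ from $q(\cdot|y)$. The population excess of the loss $\log\big(1+\sum_je^{U(x)-U(x^j)}\big)$ equals $\mathcal D^{\rm loc}/d$ for a kernel with $\gamma>0$.*

On hyperfinite classes, a loss with one negative sample therefore already controls the likelihood per site. On other classes, perturbing all sites with a strictly positive kernel has a definite advantage: it makes the blind spot finite.

## 5 Related Work

**Sampling-free losses.** Energy discrepancy was introduced by Schröder et al. (2023), and (1) identifies it as a KL contraction in the sense of Lyu (2011). The closest guarantees are those of Koehler et al. (2023), who bound KL by score matching and pseudo-likelihood through log-Sobolev and entropy tensorisation constants. These constants diverge for multimodal models. Jayakumar et al. (2024) show that pseudo-likelihood recovers an energy from samples of a metastable state. Our lower bounds use the same phenomenon, read as a failure to fit the data. The function $\Psi$ is an excess-risk transfer function in the sense of Bartlett et al. (2006). Proposition 2(iii) is an instance of ranking-based contrastive estimation (Ma and Collins, 2018).

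**Entropy inequalities.** Dimension-free factorisations of entropy are known under spatial mixing (Caputo and Parisi, 2021). Cutwidth and separators have been used to bound relaxation times and factorisation constants without it (Berger et al., 2005; Chen, 2024). Theorem 2 combines this idea with tensorisation of strong data processing inequalities (Raginsky, 2016) and the perturbation lemma of Holley and Stroock (1987). It accepts a small additive error in exchange for a multiplier independent of the size.

**Gibbs states and metastability.** For stationary fields on $\mathbb Z^D$, the qualitative fact that correct conditional distributions imply zero relative entropy per site is part of the Gibbs variational principle (Georgii, 2011; see also Holley, 1971). On finite approximations of trees, Gibbs states need not be equilibrium states (Shriver, 2023). We use restricted ensembles in the spirit of Capocaccia et al. (1974), with cluster weights as in polymer models on expanders (Jenssen et al., 2020). The exponent $D-1$ is the nucleation exponent of the Ising model (Schonmann, 1994). To our knowledge, the exact formula, the converse for every non-hyperfinite class, and the joint rate in Theorem 3 are new.

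## 6 Conclusion and Limitations

For bounded interactions on bounded-degree graphs, whether energy discrepancy controls the likelihood per site at all temperatures is decided by the interaction graph. On hyperfinite classes any positive heat time suffices. On other classes the heat flow reduces the undetected error to exactly $\mathfrak m\kappa$.

**Limitations:** The results are worst-case statements about population losses on finite alphabets. They do not analyse sampling error, optimisation, or the Monte Carlo estimator for the product perturbation. The lower bounds use data outside the model family, so they do not contradict fast estimation in well-specified models. In the lower bound of Theorem 1, the interaction strength depends on the kernel. We obtain one strength for all $t$ only for the classes in Theorem 3.

**Outlook:** It remains to determine the blind spot at each fixed $\beta$, and to extend the formula to dense interaction graphs and to numerical features.

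## Appendix A: Proofs of the Main Results

### A.1 Proof of Theorem 2

For a strictly positive $\mu$ on $\mathcal S^B$, let $g(\mu)=\inf_{p\ne\mu}\mathcal D(p\|\mu)/\mathrm{KL}(p\|\mu)$. We first collect four standard facts.

**Lemma 1.**

*(a) For $B\subset V$, $\ \mathbb E\,\mathcal D\big(p(\cdot|X_{V\setminus B})\|\mu(\cdot|X_{V\setminus B})\big)\le\mathcal D(p\|\mu)$.*

*(b) If $\mu$ is a distribution on one site, then $g(\mu)\ge\gamma$.*

*(c) $g(\mu_1\otimes\mu_2)\ge\min\{g(\mu_1),g(\mu_2)\}$.*

*(d) If $\mu'\propto\mu e^{-\phi}$, then $g(\mu')\ge e^{-\operatorname{osc}\phi}g(\mu)$.*

*Proof.* (a) Apply the chain rule to the posterior divergence in (1) and discard the term for $X_{V\setminus B}$. Given $X_{V\setminus B}$, the observations $Y_{V\setminus B}$ carry no information about $X_B$ under either distribution.

(b) This is the inequality $\mathrm{KL}(qp\|q\mu)\le(1-\gamma)\mathrm{KL}(p\|\mu)$, valid for every finite kernel (Cohen et al., 1993).

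(c) By the chain rule,

$$\mathcal D(p\|\mu_1\otimes\mu_2)=\mathbb E\,\mathrm{KL}\big(p_1(\cdot|Y_1,Y_2)\|\mu_1(\cdot|Y_1)\big)+\mathbb E\,\mathcal D\big(p_2(\cdot|X_1)\|\mu_2\big).$$

The first term is at least $\mathcal D(p_1\|\mu_1)$ by convexity. Apply the definition of $g$ to both terms and recombine them by the chain rule.

(d) Put $f=p/\mu$ and $\psi(u,c)=u\log(u/c)-u+c\ge0$. Then

$$\mathrm{KL}=\inf_{c>0}\sum_x\mu(x)\psi(f(x),c),\qquad \mathcal D=\sum_y\inf_{c>0}\sum_x\mu(x)Q(y|x)\psi(f(x),c).$$

Both expressions are homogeneous of degree one in $f$, so $g(\mu)$ is the infimum of their ratio over nonconstant $f\ge0$. Both are also increasing and homogeneous of degree one in the weights $\mu(x)$. Reweighting by $e^{-\phi}$ therefore decreases the ratio by a factor of at most $e^{\operatorname{osc}\phi}$. ∎

We claim that every model $\nu$ that is $\beta$-local on the subgraph induced by $B$ satisfies

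$$g(\nu)\ge\gamma e^{-\beta W(B)}.\tag{3}$$

For one site this is (b). Otherwise take the optimal split $B'\sqcup B''$. A clique meeting both parts contains an edge between them, so the terms on such cliques have total oscillation at most $\beta e(B',B'')$. Removing them leaves a product of $\beta$-local models. The claim follows from (c), (d) and induction.

Now let $P_0=H$, and let $P_1,\dots,P_\chi$ be the unions of the blocks of each colour. Remove from $U$ every term whose clique contains an edge of $F$. The resulting model is a product $\tilde\mu=\bigotimes_j\tilde\mu_j$ over the sets $P_j$, and $\log(\tilde\mu/\mu)\le\beta|F|$.

Write $p^j$ and $\mu^j$ for the conditional laws on $P_j$ given $X_{V\setminus P_j}$. The chain rule and convexity give

$$\mathrm{KL}(p\|\mu)\le\beta|F|+\mathrm{KL}(p\|\tilde\mu)\le\beta|F|+\sum_{j=0}^\chi\mathbb E\,\mathrm{KL}(p^j\|\tilde\mu_j).$$

Let $F_j$ be the set of edges of $F$ that meet $P_j$. Every removed clique meeting $P_j$ contains an edge of $F_j$, so $\log(\mu^j/\tilde\mu_j)\le\beta|F_j|$. Since $\sum_j|F_j|\le2|F|$,

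$$\mathrm{KL}(p\|\mu)\le3\beta|F|+\sum_{j=0}^\chi\mathbb E\,\mathrm{KL}(p^j\|\mu^j).$$

For $j\ge1$, no edge joins two blocks of $P_j$. Hence $\mu^j$ is a product of $\beta$-local models on these blocks. By (3), (c) and (a), the $j$th term is at most $\gamma^{-1}e^{\beta W}\mathcal D(p\|\mu)$. By (2) and (a), the term $j=0$ is at most $\mathcal D(p\|\mu)+\kappa|H|$. Summing proves the theorem. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Fix $\beta$ and $\delta,\eta>0$. Choose $K$ such that $m_{\delta,K}(G)\le\mathfrak m+\eta$ for all $G\in\mathcal G$, and delete the corresponding edges. Let $H$ be the union of the components with more than $K$ vertices, and take the other components as blocks.

We may take $W=\Delta K/2$ and $\chi=\Delta K+1$. Theorem 2 then gives

$$\lim_{\varepsilon\downarrow0}\Psi(\beta,\varepsilon)\le\kappa(\mathfrak m+\eta)+3\beta\delta.$$

Let $\delta,\eta\to0$. If $\mathfrak m=0$ and $\kappa=\infty$, use the vertices of $H$ as singleton blocks instead. This adds at most $\Delta\eta d$ edges to $F$ and removes the term $\kappa|H|$.

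**Lower bound.** Assume $\mathfrak m>0$ and $\kappa>0$. We may also assume that $q$ is strictly positive. Indeed, replacing each output by a uniform one with probability $u$ gives a strictly positive kernel $q'$. By data processing, $\mathcal D_q\le\mathcal D_{q'}$, so the blind spot of $q$ is at least that of $q'$. By lower semicontinuity of KL, $\liminf_{u\to0}\kappa(q')\ge\kappa(q)$.

Fix $0<h<\kappa$ and $0<\eta<\min\{\mathfrak m,h\}$.

*Step 1: an expanding core.* There is a $\delta>0$ such that, for every $K$, some $G\in\mathcal G$ has $m_{\delta,K}(G)\ge\mathfrak m-\eta$. Start with $H=V$. While $H$ contains a nonempty set $T$ with $|T|\le K$ and fewer than $\delta|T|$ edges to $H\setminus T$, delete those edges and remove $T$ from $H$.

At most $\delta d$ edges are deleted in total, and every remaining component with more than $K$ vertices lies in the final $H$. Writing $\partial T$ for the edge boundary within $H$, we obtain

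$$|H|\ge(\mathfrak m-\eta)d,\qquad |\partial T|\ge\delta|T|\quad\text{for all }T\subset H\text{ with }|T|\le K.\tag{4}$$

*Step 2: the model and the data.* Choose symbols $a,b$ with $\mathrm{KL}(q(\cdot|a)\|q(\cdot|b))=\kappa$. For a constant $J>0$ to be fixed, define

$$U(x)=J\sum_{uv\in E(H)}\mathbf 1\{\text{exactly one of }x_u,x_v\text{ is }a\}-h\sum_{v\in H}\mathbf 1\{x_v=b\}+J\sum_{v\in H}\mathbf 1\{x_v\notin\{a,b\}\}.$$

This model is $\Delta J$-local. Sites outside $H$ will be independent and uniform under both $p$ and $\mu$, so we ignore them.

A *labelled set* $\sigma$ is a nonempty connected set $T\subset H$ with a symbol $\sigma_v\neq a$ at each site. We write $|\sigma|=|T|$, and call $\sigma$ *small* if $|\sigma|\le K$ and *large* otherwise. Its weight is

$$w(\sigma)=\exp\big(-J|\partial T|+h\,\#\{v:\sigma_v=b\}-J\,\#\{v:\sigma_v\ne b\}\big).$$

The *clusters* of $x$ are the components of $\{v\in H:x_v\ne a\}$ with their symbols. Then $e^{-U(x)}$ is the product of the weights of the clusters of $x$. Let $A$ be the event that all clusters are small, and set $p=\mu(\cdot|A)$.

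*Step 3: clusters are rare under $p$.* At most $(e\Delta S)^k$ labelled sets of size $k$ contain a given vertex. By (4), for each $v$ and $\lambda\ge0$,

$$\sum_{\text{small }\sigma\ni v}w(\sigma)e^{\lambda|\sigma|}\le\zeta(\lambda):=\sum_{k\ge1}\big(e\Delta S\,e^{\lambda+h-J\delta}\big)^k.\tag{5}$$

The bound $\zeta(\lambda)$ does not depend on $K$ or $G$, and it tends to zero as $J\to\infty$.

Replacing prescribed clusters by the symbol $a$ is injective and preserves $A$. Hence distinct labelled sets $\sigma_1,\dots,\sigma_n$ are all clusters of $X\sim p$ with probability at most $\prod_iw(\sigma_i)$.

For $T\subset H$, let $N_T=\#\{v\in T:X_v\ne a\}$. Bound $e^{\lambda N_T}$ by the product of $1+e^{\lambda|\sigma|}$ over the clusters of $X$ that meet $T$, and expand this product. This gives

$$\mathbb E\,e^{\lambda N_T}\le\prod_{\text{small }\sigma\text{ meeting }T}\big(1+w(\sigma)e^{\lambda|\sigma|}\big)\le e^{\zeta(\lambda)|T|}.\tag{6}$$

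*Step 4: the divergence is large.* The configuration equal to $b$ on $H$ has weight $e^{h|H|}$. The total weight of $A$ is at most $\prod_{\text{small }\sigma}(1+w(\sigma))\le e^{\zeta(0)|H|}$. Therefore

$$\mathrm{KL}(p\|\mu)=-\log\mu(A)\ge(h-\zeta(0))|H|.\tag{7}$$

*Step 5: the excess loss is small.* Since $p(\cdot|Y)=\mu(\cdot|Y,A)$, we have $\mathcal D(p\|\mu)=\mathbb E[-\log\mu(A|Y)]$. Under the posterior $\mu(\cdot|Y)$, a cluster has weight

$$w_Y(\sigma)=w(\sigma)\prod_{v\in T}\frac{q(Y_v|\sigma_v)}{q(Y_v|a)}.$$

Every configuration is determined by its large clusters and by the member of $A$ obtained on erasing them. Thus $1/\mu(A|Y)\le\prod_{\text{large }\sigma}(1+w_Y(\sigma))$. Since $\log(1+u)\le u^s/s$ for $0<s\le1$,

$$\mathcal D(p\|\mu)\le\frac1s\sum_{\text{large }\sigma}\mathbb E\,w_Y(\sigma)^s.\tag{8}$$

The function $z(s)=\sum_yq(y|a)^{1-s}q(y|b)^s$ has $z(0)=1$ and $z'(0)=-\kappa$. As $h<\kappa$, we can fix $s\in(0,1)$ and $\theta>0$ with $e^{sh}z(s)=e^{-4\theta}$. Put

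$$\Lambda=\max_{y,c,c'}\frac{q(y|c)}{q(y|c')},\qquad\lambda=3\theta+h+\log(S\Lambda).$$

Now choose $J$, independently of $K$ and $G$, so large that $\xi=e^{-sJ}$ satisfies

$$e^{-4\theta}+S\Lambda\xi\le e^{-3\theta},\qquad 1-\xi\ge e^{-\theta},\qquad\zeta(\lambda)\le\min\{\theta,\eta\}.$$

Fix a connected set $T$, condition on $X$, and sum $\mathbb E[w_Y(\sigma)^s|X]$ over the labellings of $T$. The result is $\xi^{|\partial T|}$ times one factor for each site of $T$. If $X_v=a$, that factor is at most $e^{sh}z(s)+S\Lambda\xi\le e^{-3\theta}$. Otherwise it is at most $S\Lambda e^h=e^{\lambda-3\theta}$. By (6),

$$\sum_{\sigma\text{ on }T}\mathbb E\,w_Y(\sigma)^s\le\xi^{|\partial T|}e^{-3\theta|T|}\,\mathbb E\,e^{\lambda N_T}\le\xi^{|\partial T|}e^{-2\theta|T|}.$$

We sum over $T$ by a percolation argument (Kesten, 1982). Close each edge of $H$ independently with probability $\xi$. The open component of $v$ equals a given connected $T\ni v$ if a fixed spanning tree of $T$ is open and $\partial T$ is closed. Hence

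$$\sum_{\text{connected }T\ni v}\xi^{|\partial T|}e^{-\theta|T|}\le\sum_{\text{connected }T\ni v}\xi^{|\partial T|}(1-\xi)^{|T|-1}\le1.$$

Inserting these bounds into (8), where $|T|>K$, gives

$$\mathcal D(p\|\mu)\le s^{-1}e^{-\theta K}|H|.\tag{9}$$

*Conclusion.* Let $K\to\infty$ with $J$ fixed. By (4), (7) and (9),

$$\lim_{\varepsilon\downarrow0}\Psi(\Delta J,\varepsilon)\ge(h-\eta)(\mathfrak m-\eta).$$

Letting $\eta\to0$ and $h\to\kappa$ completes the proof. ∎

**Remark (The loss selects the worse model).** Keep $q$ strictly positive and take $J$ large enough that $\zeta=\zeta(0)<1/2$. Let $\nu$ be the product model that is uniform outside $H$ and, at each site of $H$, gives $a$ probability $1-2\zeta$ and splits the rest equally.

By (5), $p(X_v\ne a)\le\zeta$ on $H$. Bounding KL above by the cross-entropy on $H$, and below by the marginal divergences and Pinsker's inequality, gives

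$$2\zeta^2\le\frac{\mathrm{KL}(p\|\nu)}{|H|}\le-\log(1-2\zeta)+\zeta\log\frac S{2\zeta}.$$

The right side is arbitrarily small for large $J$. By Lemma 1(b) and (c), however, $\mathcal D(p\|\nu)\ge2\gamma\zeta^2|H|$. For large $K$ this exceeds (9), so energy discrepancy prefers $\mu$ to $\nu$.

### A.3 Proof of Theorem 3

Put $\rho=e^{-t}$. Then $\gamma=1-\rho$ and $\kappa=\rho\log\frac{1+\rho}{1-\rho}\le2\rho^2/(1-\rho)$.

**Upper bounds.** Inequality (2) gives $\Psi\lesssim\varepsilon+\rho^2$ in both cases.

For (i), cut the box into sub-boxes of side at most $\ell$ along a grid of mesh $\ell\ge r$ aligned with one corner. This cuts at most $Cd/\ell$ edges, where $C=C(D,r)$. The parities of the block coordinates give a proper colouring with $2^D$ colours.

Halving a block in each coordinate direction costs $O(\ell^{D-1})$. The costs of later rounds form a geometric series because $D\ge2$, so $W\le C\ell^{D-1}$. Theorem 2 with $H=\emptyset$ gives

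$$\Psi(\beta,\varepsilon)\lesssim\ell^{-1}+e^{C\beta\ell^{D-1}}\varepsilon.$$

For small $\varepsilon$, take $\ell=\lfloor(\log(1/\varepsilon)/(2C\beta))^{1/(D-1)}\rfloor$ to obtain $\Psi\lesssim(\log1/\varepsilon)^{-1/(D-1)}$. For $\varepsilon$ bounded away from zero, the same bound follows from (2). Taking the smaller of our two bounds proves the upper bound in (i).

**Lower bounds.** A uniform $\mu$ and a product $p$ with divergence $\varepsilon$ per site show that $\Psi\ge\varepsilon$. For the other term we use the following lemma. Write $\Sigma(x)=\sum_vx_v$ for $x\in\{-1,1\}^d$.

**Lemma 2.** *There is an absolute constant $b_0$ with the following property. Let $\mu_0$ be strictly positive and invariant under $x\mapsto-x$. Suppose that $\mu_0(|\Sigma|<d/2)\le e^{-b}$, where $b_0\le b\le\rho^2d/32$. Set $\mu\propto\mu_0e^{b\Sigma/(8d)}$ and $p=\mu(\cdot\,|\,\Sigma\le0)$. Then $\mathrm{KL}(p\|\mu)\ge b/32$ and $\mathcal D(p\|\mu)\le e^{-b/3}$.*

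*Proof.* Let $A=\{\Sigma\le0\}$. We have $e^{-b/4}\le\mu/\mu_0\le e^{b/4}$, so $\mu(A)\ge e^{-b/4}/2$.

By symmetry, $\mu_0(\Sigma\ge d/2)\ge1/4$, so the normalising constant of the tilt is at least $e^{b/16}/4$. The tilt is at most one on $A$. Hence, for $b_0$ large,

$$\mathrm{KL}(p\|\mu)=-\log\mu(A)\ge b/16-\log4\ge b/32.$$

Let $\mathcal E=\{\Sigma(Y)\le-\rho d/4\}$. Given $X$, the sum $\Sigma(Y)$ has mean $\rho\Sigma(X)$. By Hoeffding's inequality, a deviation of $\rho d/4$ in a prescribed direction has probability at most $e^{-\rho^2d/32}\le e^{-b}$. Therefore

$$\alpha:=Qp(\mathcal E^c)\le\frac{\mu(|\Sigma|<d/2)}{\mu(A)}+e^{-b}\le3e^{-b/2},\qquad Q\mu(\mathcal E)\le\mu(A)+e^{-b}\le\mu(A)(1+2e^{-3b/4}).$$

Apply data processing to the indicator of $\mathcal E$. With $H_2$ the binary entropy,

$$\mathrm{KL}(Qp\|Q\mu)\ge(1-\alpha)\log\frac1{Q\mu(\mathcal E)}-H_2(\alpha).$$

By (1), it follows that

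$$\mathcal D(p\|\mu)\le\alpha\log\frac1{\mu(A)}+2e^{-3b/4}+H_2(\alpha)=O(be^{-b/2}).$$

This is at most $e^{-b/3}$ for $b_0$ large. ∎

We apply the lemma to the Ising model $\mu_0\propto\exp(-J\#\{uv:x_u\ne x_v\})$. The tilt adds only single-site terms, so it does not change $\beta$.

For (ii), a configuration with $|\Sigma|<d/2$ has at least $cd/4$ disagreeing edges. Hence

$$\mu_0(|\Sigma|<d/2)\le2^de^{-Jcd/4}\le e^{-d}$$

for a suitable $J=J(c)$. Take $b=\rho^2d/32$ and let $d\to\infty$. Lemma 2 gives $\Psi(\beta,\varepsilon)\ge\rho^2/1024$ for $\beta\ge\Delta J$.

For (i), use the nearest-neighbour edges of a cube of side $L$, so that $d=L^D$. We need two published facts.

- The Ising spins can be coupled with the random-cluster model so that they are constant on its open components. That model dominates independent bond percolation with parameter $(1-e^{-J})/(1+e^{-J})$ (Grimmett, 2006, Chapters 1 and 3).
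- For $D\ge2$ there are $p_0<1$ and $c>0$ such that, for all large $L$, independent site percolation with parameter at least $p_0$ has an open component of at least $3L^D/4$ sites in the cube, with probability at least $1-e^{-cL^{D-1}}$ (Deuschel and Pisztora, 1996).

In bond percolation, declare a site open if all its edges in the positive coordinate directions within the cube are open. These events are independent, and adjacent open sites are joined by an open edge. For a suitable $J=J(D)$, the two facts therefore give

$$\mu_0(|\Sigma|<d/2)\le e^{-cL^{D-1}}$$

for all large $L$. We may assume $c\le1/32$.

Take $b=cL^{D-1}$ and $L=\lceil C\max\{\rho^{-2},(\log1/\varepsilon)^{1/(D-1)}\}\rceil$ with $C$ large. Then $b_0\le b\le\rho^2d/32$ and $e^{-b/3}\le\varepsilon$. For $\beta\ge2DJ$, Lemma 2 gives

$$\Psi(\beta,\varepsilon)\ge\frac c{32L}\gtrsim\min\big\{\rho^2,(\log1/\varepsilon)^{-1/(D-1)}\big\}.$$

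Both KL and $\mathcal D$ are additive over independent copies, so tiling gives the same lower bound on arbitrarily large boxes. ∎

### A.4 Proofs of Propositions 1 and 2

**Proposition 1.** As $t\to\infty$, the rows of $q_t$ tend to the uniform distribution. In an orthonormal eigenbasis $(u_k)$ of $R$, the divergence between rows $a$ and $b$ is then comparable to

$$\|q_t(\cdot|a)-q_t(\cdot|b)\|_2^2=\sum_ke^{2\lambda_kt}(u_k(a)-u_k(b))^2.$$

The first eigenvector is constant and the second is not, which gives the first claim.

As $t\to0$, we have $q_t(y|a)\asymp t^{\operatorname{dist}(a,y)}$. The term $y=a$ contributes $\operatorname{dist}(a,b)\log(1/t)+O(1)$ to the divergence, and all other terms tend to zero. This gives the second claim.

Finally, $\kappa$ is convex in the kernel and invariant under simultaneous permutations of inputs and outputs. Averaging $q_t$ over these permutations preserves its trace and yields $\rho\,\mathrm{id}+(1-\rho)\mathbf 1\mathbf 1^\top/S$. This is a uniform heat kernel, and its KL diameter is $\rho\log(1+S\rho/(1-\rho))$. ∎

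**Proposition 2.** (i) It suffices to check Lemma 1 for $\mathcal D^{\rm loc}$. In (a), the left side consists of the summands with $v\in B$. Part (b) is unchanged. Part (c) follows from

$$\mathrm{KL}(p\|\mu_1\otimes\mu_2)\le\mathbb E\,\mathrm{KL}(p_1(\cdot|X_2)\|\mu_1)+\mathbb E\,\mathrm{KL}(p_2(\cdot|X_1)\|\mu_2).$$

The proof of (d) applies to each summand. With $H=\emptyset$, the proof of Theorem 2 uses no other property of the loss.

(ii) For a hyperfinite class, apply (i) to partitions into blocks of bounded size, as in Appendix A.2.

Otherwise, use Steps 1–4 of Appendix A.2 with any $h>0$ and any distinct symbols $a,b$. Choose $J$ so that $\zeta(1)\le1$. Then (7) gives $\mathrm{KL}(p\|\mu)\ge(h-1)|H|$, while (2) gives

$$\mathcal D^{\rm loc}(p\|\mu)\le\sum_{v\in H}\mathbb E\big[-\log\mu(A|X_{-v})\big].$$

The quantity inside the expectation vanishes unless changing $X_v$ can create a large cluster. This requires a neighbour of $v$ to lie in a cluster of at least $K/\Delta$ sites. By (5), that event has probability at most $\Delta e^{-K/\Delta}$.

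Setting $X_v=a$ preserves $A$, so the same quantity is always at most $\log S+h+\Delta J$. Thus $\mathcal D^{\rm loc}/d\to0$ as $K\to\infty$ with $J$ fixed. Since $h$ is arbitrary, the blind spot is infinite.

(iii) Given $v$ and $x_{-v}$, the entries $(x_v,x_v^1,\dots,x_v^M)$ have joint law

$$p(x_v|x_{-v})\sum_yq(y|x_v)\prod_jq(x_v^j|y).$$

The sum is symmetric in all $M+1$ entries because $q$ is symmetric. After a uniform shuffle, the posterior probability that a given entry is the original is therefore proportional to its probability under $p(\cdot|x_{-v})$. Under the model it is proportional to $e^{-U}$.

The stated loss is minus the logarithm of the model's posterior probability of the correct entry. Its excess is thus the expected KL divergence between these two posteriors. Equal entries have equal probabilities under each posterior, so this is also the divergence between the posteriors of $X_v$ given the multiset of entries.

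The excess is therefore $\mathcal D^{\rm loc}/d$ for the kernel that maps $x_v$ to this multiset. Any two symbols can produce a common multiset, so that kernel has $\gamma>0$. ∎
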